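# Stability Margins for Systems with Arbitrarily Dependent Probabilistic Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to constants, what a bound on the distribution of a feedback delay guarantees when successive delays need not be independent. The setting is a discrete-time loop with a small step $\gamma$ and a stationary ergodic delay. An explicit, plant-independent functional of the distribution, the effective delay, is introduced. A globally Lipschitz loop that is globally exponentially stable without delay is almost surely stable, whatever the dependence, if the effective delay is below a loop-dependent constant. Conversely, suppose the loop is also linear and some constant delay makes it exponentially unstable. If the effective delay exceeds a second constant, then a Markov-modulated delay obeying the same tail bound destabilizes the loop. For these linear loops, the margin on the $L^q$ norm of the delay, in time units, has order $(\gamma\log^{q-1}(1/\gamma))^{1/q^2}$ for $q>1$, and the margin on the mean delay tends to exactly one sample. These margins vanish in time units as $\gamma\to0$, whereas those for independent or order-preserving delays do not.

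*Key words:* time-delays, stochastic control, almost sure stability, delay margins, converse theorems

## 1 Introduction

Feedback signals are delayed whenever they cross a shared network or wait for a shared processor. What is known about such a delay is usually a histogram, or a few moments or quantiles. The joint law of successive delays is much harder to obtain, and it need not be simple: measured Internet delays are correlated [3], and packets arrive out of order [2].

Delay-distribution-dependent stability criteria nevertheless rest on a model of this joint law. The delays, or indicators of their range, are typically taken to be independent [13,17] or to follow a specified Markov chain [18]. Reference [10] develops stochastic dissipativity for independent, identically distributed (i.i.d.) input delays and reports much less conservatism than criteria based on the delay range. This raises a basic question. How much of the improvement comes from knowing the distribution, and how much from assuming independence?

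Existing results without independence give partial answers. Sufficient conditions are known for bounded delays that are large only occasionally [15] or that are small in an integral average [12]. Reference [14] allows dependent, unbounded delays under a tail bound, but uses order-preserving delays and a vanishing step. In asynchronous optimization, guarantees are available when the algorithm discards or attenuates stale data [4,16], or when the delays come from a fixed pool of workers [19]. Reference [1] shows that a small average delay does not ensure good finite-horizon performance at a fixed step. Reference [8] derives step sizes for i.i.d. delays and suggests them as a heuristic when independence fails. Matching stability and instability conditions for a fixed loop, in terms of the distribution alone, do not appear to be known.

In this paper, such conditions are derived for loops with a small step $\gamma$. Each delay distribution $p$ is assigned an effective delay, $\tau_\gamma(p)$. For globally Lipschitz, exponentially stable loops, a small effective delay ensures almost sure stability under every stationary ergodic delay whose tail is bounded by that of $p$ (Theorem 1). For every stable linear loop that a constant delay can make exponentially unstable, this condition is also necessary, up to the value of the constant (Theorem 2).

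Three consequences follow for these linear loops. The tolerable mean delay is asymptotically one sample, regardless of the plant, and the tolerable root-mean-square delay has order $(\gamma\log(1/\gamma))^{1/4}$ in time units (Theorem 3). For stability in expectation, only the largest possible delay matters, up to constants (Theorem 4). Finally, almost sure margins of order one are recovered if the delays preserve order or have short memory (Theorem 5).

### 1.1 Preliminaries

The Euclidean norm, induced matrix norm, and spectral radius are $|\cdot|$, $\|\cdot\|$, and $\rho(\cdot)$. Indicators are written $\mathbf 1\{\cdot\}$, and logarithms are natural. A *delay process* is a random sequence $w_0,w_1,\dots$ of nonnegative integers. It is *Markov-modulated* if it is a function of a stationary, irreducible, aperiodic, finite Markov chain. Such a process is bounded, stationary, and ergodic.

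Two classical theorems are used. Birkhoff's theorem states that time averages of an integrable function of a stationary ergodic process converge almost surely to its mean. Burnside's theorem [11] states that complex $n\times n$ matrices with no common nontrivial invariant subspace generate, together with $I$, the algebra $\mathbb C^{n\times n}$.

The closed loop is
$$x(k+1)=x(k)+\gamma f\big(x(k),x(k-w_k)\big)+\gamma d(k),\qquad k\ge0, \tag{1}$$
where $x(k)\in\mathbb R^n$, $x(0)$ is arbitrary, $x(k)=0$ for $k<0$, and $d$ is a disturbance. The step $\gamma\in(0,1]$ may be a sampling period, an integral gain, or a learning rate. The delay is $w_k$ in samples and $\gamma w_k$ in time units.

**Assumption 1.** $f(0,0)=0$, $|f(x,y)-f(x',y')|\le L(|x-x'|+|y-y'|)$ for some $L\ge1$, and $\dot x=f(x,x)$ is globally exponentially stable.

**Assumption 2.** $f(x,y)=Ax+By$, the matrix $F:=A+B$ is Hurwitz, and $\det(z_0I-A-Be^{-z_0t_0})=0$ for some $t_0>0$ and some $z_0$ with $\operatorname{Re}z_0>0$.

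Assumption 2 implies Assumption 1. Its last condition says that the constant delay $t_0$ makes the continuous-time loop exponentially unstable.

### 1.2 A Motivating Counterexample

Consider the integrator loop
$$x(k+1)=x(k)-\gamma x(k-w_k) \tag{2}$$
with $\gamma=0.1$, which is stable for every constant delay up to 15 samples [9]. The delays $0,1,\dots,39$ hold one sample for forty steps and multiply the state by $1-40\gamma=-3$. Such holds also appear in the examples of References [10,16].

Apply three holds, then $T=10^4$ zero delays, then a single delay equal to $T$, and repeat. The last step reads the state left by the third hold, so each period multiplies the state by
$$-27\,(0.9^{T}-0.1)\approx2.7 .$$
The loop diverges, although only 118 of the 10,121 delays in a period are nonzero and the mean delay is 1.22 samples. A uniformly random phase makes the sequence stationary and ergodic.

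Now draw the delays independently from the same histogram, and let $\mu=118/10121$. Since $(y-0.1z)^2\le1.1y^2+0.11z^2$, each $\mathbb E\,x(k+1)^2$ is bounded by a fixed nonnegative combination of its predecessors with total weight $0.81+0.4\mu<1$. Hence $\sum_k\mathbb E\,x(k)^2<\infty$. The same histogram is therefore compatible with both mean-square stability and divergence, because one well-placed stale sample can undo an arbitrarily long period of decay.

## 2 Stability Theory for Dependent Delays

This section defines the effective delay and proves that it certifies stability. Throughout, $p=(p_j)_{j\ge0}$ is a probability distribution and $\omega$ is a random variable with law $p$.

**Definition 1.** A delay process is *$p$-admissible* if it is stationary and ergodic and $\mathbb P(w_k>t)\le\mathbb P(\omega>t)$ for all integers $t\ge0$.

**Definition 2.** The loop is *almost surely stable* under a delay process if, for $d=0$ and each $x(0)$, $x(k)\to0$ almost surely. It is *$p$-stable* if this holds under every $p$-admissible process.

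Thus $p$ is treated as a tail bound, so a certificate remains valid when the network becomes faster.

**Definition 3.** For $\varepsilon>0$, let
$$J_\gamma(p,\varepsilon):=\inf_{0<\theta\le\gamma}\ \frac1\theta\,\mathbb E\Big[\mathbf 1\{\gamma\omega>\varepsilon\}\log\big(1+\gamma e^{\theta\omega}\big)\Big]. \tag{3}$$
The *effective delay* is $\tau_\gamma(p):=\inf\{\varepsilon>0: J_\gamma(p,\varepsilon)<\varepsilon\}$, with $\inf\emptyset=\infty$.

Since $J_\gamma$ is nonincreasing in $\varepsilon$, it satisfies $J_\gamma(p,\varepsilon)<\varepsilon$ for $\varepsilon>\tau_\gamma(p)$ and $J_\gamma(p,\varepsilon)\ge\varepsilon$ for $\varepsilon<\tau_\gamma(p)$. For a constant delay $w$, the inequality $\log(1+\gamma e^y)\ge\gamma y$ gives $\tau_\gamma(p)=\gamma w$, the ordinary delay in time units.

The first step is a dissipation inequality in which only long delays supply energy. The storage function is a first-power version of a standard Lyapunov-Krasovskii functional [6,10].

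**Lemma 1.** *Under Assumption 1, there exist $\gamma_0,\delta\in(0,1]$, $a\in(0,\tfrac12]$, and $\Lambda,\beta\ge1$, depending only on $f$ and satisfying $4\beta\delta\le a$, with the following property. For $\gamma\le\gamma_0$, there is a functional $U(k)\ge|x(k)|$ of the trajectory up to time $k$ such that $U(k)=0$ for $k<0$, $U(0)\le2\Lambda|x(0)|$, and, for every delay sequence and $k\ge0$,*
$$U(k+1)\le(1-a\gamma)U(k)+\beta\gamma G(k)+2\Lambda\gamma|d(k)|, \tag{4}$$
*where $G(k):=\chi_k\big(U(k)+U(k-w_k)\big)$ and $\chi_k:=\mathbf 1\{\gamma w_k>\delta\}$.*

**Proof.** Let $\phi_t$ be the flow of $\dot x=f(x,x)$, with $|\phi_t(x)|\le Ke^{-2\lambda t}|x|$, and set $V(x):=\sup_{t\ge0}e^{\lambda t}|\phi_t(x)|$. The supremum may be restricted to a fixed bounded interval, so $V$ is Lipschitz with some constant $\Lambda\ge1$. Also, $|x|\le V(x)\le\Lambda|x|$ and $V(\phi_\gamma(x))\le e^{-\lambda\gamma}V(x)$. One Euler step differs from $\phi_\gamma(x)$ by $O(\gamma^2)|x|$. Hence, for $\alpha:=\min(1,\lambda/2)$ and small $\gamma$,
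$$V(x+\gamma f(x,x))\le(1-\alpha\gamma)V(x).$$

Let $a:=\alpha/2$, $\beta:=2\Lambda L$, and $\delta:=\alpha/(16\Lambda L^2)$, so $4\beta\delta\le a$. With $h:=\lfloor\delta/\gamma\rfloor$ and $\eta(i):=|x(i+1)-x(i)|$, define
$$S(k):=\sum_{i=k-h}^{k-1}\eta(i),\qquad R(k):=\sum_{i=k-h}^{k-1}(i-k+h+1)\eta(i),$$
and $U(k):=V(x(k))+2\beta\gamma R(k)$. The claims for $k\le0$ follow from $R(0)=h|x(0)|$ and $2\beta\delta\le\Lambda$. Furthermore, $R(k+1)-R(k)=h\eta(k)-S(k)$ and $R(k)\le hS(k)$.

Put $e(k):=L|x(k-w_k)-x(k)|+|d(k)|$. Then
$$V(x(k+1))\le(1-\alpha\gamma)V(x(k))+\Lambda\gamma e(k),\qquad \eta(k)\le\gamma\big(2LV(x(k))+e(k)\big),$$
and $e(k)\le LS(k)+LG(k)+|d(k)|$. Using $\gamma h\le\delta$, $4\beta L\delta=a$, and $2\beta\delta\le\Lambda$,
$$\begin{aligned}U(k+1)-U(k)&\le-a\gamma V(x(k))+2\Lambda\gamma e(k)-2\beta\gamma S(k)\\&\le-a\gamma V(x(k))-\beta\gamma S(k)+\beta\gamma G(k)+2\Lambda\gamma|d(k)|.\end{aligned}$$
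Finally, $a\gamma\cdot2\beta\gamma R(k)\le2a\delta\,\beta\gamma S(k)\le\beta\gamma S(k)$, which gives Equation 4. ∎

These constants are kept below, together with $b:=4\beta$.

**Theorem 1.** *Let Assumption 1 hold, $\gamma\le\gamma_0$, and $\tau_\gamma(p)<\delta$. Then the loop is $p$-stable, and the convergence is almost surely exponential. Moreover, under any $p$-admissible process and any uniformly bounded disturbance, $\sup_k\mathbb P(|x(k)|>y)\to0$ as $y\to\infty$.*

**Proof.** The proof uses an exponential envelope, in the manner of Halanay [7]. For $0<\theta\le a\gamma$, let
$$W(k):=\max_{0\le j\le k}e^{-\theta(k-j)}U(j),\qquad \psi(w):=\mathbf 1\{\gamma w>\delta\}\log(1+b\gamma e^{\theta w}).$$
Then $W(k+1)=\max\{e^{-\theta}W(k),U(k+1)\}$ and $G(k)\le2\chi_ke^{\theta w_k}W(k)$. Since $1-a\gamma\le e^{-\theta}$ and $e^\theta\le2$, Equation 4 yields
$$W(k+1)\le e^{\psi(w_k)-\theta}W(k)+2\Lambda\gamma|d(k)|.$$
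With $\Gamma(i,k):=\exp\sum_{l=i}^{k-1}(\psi(w_l)-\theta)$, it follows that
$$|x(k)|\le2\Lambda\Gamma(0,k)|x(0)|+2\Lambda\gamma\sum_{i=0}^{k-1}\Gamma(i+1,k)|d(i)|.$$

Suppose that
$$\mathbb E\,\psi(\omega)<\theta. \tag{5}$$
Because $\psi$ is nondecreasing, $\mathbb E\,\psi(w_k)<\theta$ as well. By Birkhoff's theorem, $\Gamma(0,k)$ decays exponentially almost surely. Now extend the process stationarily to negative times. The sum $\sum_{i=0}^{k-1}\Gamma(i+1,k)$ has the law of $\sum_{i=0}^{k-1}\Gamma(-i,0)$, which converges almost surely by Birkhoff's theorem in reversed time. Both conclusions follow.

It remains to verify Equation 5. Since $J_\gamma(p,\delta)<\delta$, some $\theta_0\in(0,\gamma]$ makes the expectation in Equation 3, with $\varepsilon=\delta$, smaller than $\delta\theta_0$. Take $\theta=a\theta_0$. Then $\log(1+by)\le b\log(1+y)$ gives $\mathbb E\,\psi(\omega)<b\delta\theta_0\le\theta$. ∎

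## 3 Identifying Destabilizing Delays

### 3.1 General Criteria

Theorem 1 ignores signs, directions, and the timing of the delays. This section shows that only a constant in the threshold is lost by doing so. The difficulty is to reproduce the mechanism of Section 1.2 in an arbitrary multivariable loop, within a prescribed tail bound, and with constants independent of $\gamma$. The first ingredient is a standard invariant-cone argument.

**Lemma 2.** *For each $n$ and $K\ge1$, there exists $\epsilon>0$ with the following property. If $M\in\mathbb C^{n\times n}$ and $0<\|M\|\le K\rho(M)$, then there exist $\xi\in\mathbb C^n$ and $c_0>0$ such that $|M_i\cdots M_1\xi|\ge c_0(\rho(M)/2)^i$ for all $i$ and all matrices with $\|M_l-M\|\le\epsilon\rho(M)$.*

**Proof.** Scale so that $\rho(M)=1$, and choose $r\in(\frac12,1)$ that is not the modulus of an eigenvalue. Split $\mathbb C^n=E_+\oplus E_-$ according to the eigenvalues outside and inside the circle of radius $r$. In suitable norms, $M$ expands $E_+\neq\{0\}$ by a factor greater than $r$ and has norm less than $r$ on $E_-$. Every matrix in an open neighborhood of $M$ therefore preserves the cone $|\xi_-|\le|\xi_+|$ and multiplies $|\xi_+|$ on it by at least $r$. These neighborhoods cover the compact set $\{M:\rho(M)=1,\ \|M\|\le K\}$. Any $\epsilon$ smaller than a Lebesgue radius of this cover suffices. ∎

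A *word* is a finite delay sequence $v=(w_0,\dots,w_{|v|-1})$ with $w_k\le k$, so it never reads a sample from before its own start. For a linear loop with $d=0$, a word maps its initial state to its final state by a matrix $\Phi_v$, and concatenating words multiplies these matrices. The word $v$ followed by one zero is written $v0$.

**Lemma 3.** *Under Assumption 2, there exist $\sigma\in(0,1]$, $H\ge1$, and $0<\gamma_1\le\min(\gamma_0,\sigma/2)$, depending only on $(A,B)$, with the following property. Let $\gamma\le\gamma_1$, and take any nonempty finite list of integer pairs $(j_i,s_i)$ with $1\le s_i\le\min(j_i,\sigma/\gamma)$. Then there is a word $v$ such that:*

*(a) $|v|\ge\sum_i(j_i-s_i+1)$.*

*(b) The nonzero entries of $v$ consist of at most $s_i$ entries no larger than $j_i$ for each $i$, together with at most*
$$\frac H\gamma\sum_i\Big(1+\log\frac1{\gamma s_i}\Big)$$
*auxiliary entries no larger than $H/\gamma$.*

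*(c) There exist $\xi\in\mathbb C^n$ and $c_0>0$ such that, under any concatenation of copies of $v$ and $v0$, the solution with $x(0)=\xi$ and $d=0$ has norm at least $c_02^i$ at the end of the $i$-th copy.*

**Proof.** Three kinds of words are constructed. A retrieval waits for a long time and then recovers an old state, at the cost of a factor of order $\gamma s$. An amplifier makes up this loss using moderate delays. Connectors prevent cancellation between consecutive words. Their use is adapted from the theory of irreducible matrix products [5].

*Reduction.* Put $A$ and $B$ simultaneously in block upper-triangular form over $\mathbb C$, with irreducible diagonal pairs. The determinant in Assumption 2 factors, so one diagonal pair has the root $z_0$. If the components below that block start at zero, they remain zero, and the block's own component evolves autonomously. It therefore suffices to treat this pair, again called $(A,B)$. Its sum $F$ is Hurwitz, hence invertible. Also $B\ne0$, since otherwise $z_0$ would be an eigenvalue of $F$.

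*Connectors.* The hold $w_k=k$ of length $\lfloor t/\gamma\rfloor$ has matrix
$$I+\gamma\sum_{0\le i<\lfloor t/\gamma\rfloor}(I+\gamma A)^iF\ \longrightarrow\ Y(t):=I+\int_0^te^{Au}\,du\;F\qquad(\gamma\to0).$$
The linear span of the finite products of the $Y(t)$, $t\ge0$, is a closed algebra containing $I$, $Y'(0)=F$, and $Y''(0)=AF$. Since $F^{-1}$ is a polynomial in $F$, this algebra contains $A$ and $B$. By Burnside's theorem, it contains every matrix.

Choose a basis among these products. Call the corresponding concatenations of holds *connectors*, and denote their matrices by $\Psi_l$. For the limiting basis, the quantities $\max_l\|M_1\Psi_lM_2\|$ and $\max_l|\operatorname{tr}(\Psi_lM_1)|$ are positive whenever $\|M_1\|=\|M_2\|=1$. By compactness they have positive lower bounds, and such bounds persist under small perturbations of the basis. Since $|\operatorname{tr}M|\le n\rho(M)$, there exists $\kappa\in(0,1]$ such that, for all small $\gamma$ and all $M_1,M_2$,
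$$\max_l\|M_1\Psi_lM_2\|\ge\kappa\|M_1\|\|M_2\|,\qquad \max_l\rho(\Psi_lM_1)\ge\kappa\|M_1\|,\qquad \max_l\|\Psi_l\|\le\frac1\kappa. \tag{6}$$

*Amplifier.* Let $\dot X(t)=AX(t)+BX(t-t_0)$, with $X=I$ on $[-t_0,0]$. If $X$ were bounded, its Laplace transform would satisfy
$$(zI-A-Be^{-zt_0})\big(z\hat X(z)-I\big)=F\qquad(\operatorname{Re}z>0).$$
This is impossible at $z=z_0$, because $F$ is invertible. Hence $\|X(D)\|>e/\kappa$ for some $D>0$. The *amplifier* is the word $w_k=\min(k,\lfloor t_0/\gamma\rfloor)$ of length $\lfloor D/\gamma\rfloor$. It implements Euler's method for $X$, which converges by Gronwall's inequality. Its matrix therefore has norm at least $e/\kappa$ for small $\gamma$. By Equation 6, appending a suitable connector and then the amplifier to any word multiplies the norm of its matrix by at least $e$.

*Retrievals.* Choose $\sigma\in(0,1]$ with $e^{\sigma\|A\|}\le\frac32$, and fix a pair $(j,s)$. Consider $j-s+1$ zeros followed by the $s$ entries $w_k=k$, for $k=j-s+1,\dots,j$. The zeros alone have matrix $Z=(I+\gamma F)^{j-s+1}$, and the whole word has matrix
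$$Z'=(I+\gamma A)^sZ+\gamma\sum_{i=0}^{s-1}(I+\gamma A)^iB.$$
Since $\|(I+\gamma A)^i-I\|\le\frac12$ for $i\le s$,
$$\|Z'\|+\tfrac32\|Z\|\ge\tfrac12\gamma s\|B\|.$$
Thus one of these two words has a matrix of norm at least $\gamma s\|B\|/5$. Call it the *$(j,s)$-retrieval*. It has length at least $j-s+1$ and at most $s$ nonzero entries, each at most $j$.

*Assembly.* Fix an integer $N_0\ge0$ with $e^{N_0}\kappa\|B\|/5\ge4/\kappa$, and start from the empty word. For each $i$, append a connector and the $(j_i,s_i)$-retrieval, followed by $N_0+\lceil\log(1/(\gamma s_i))\rceil$ connector-amplifier pairs. Choose each connector by the first inequality in Equation 6. Each index $i$ then multiplies the norm by at least $4/\kappa$. Finish with one connector chosen by the second inequality. The resulting word $v$ satisfies
$$\rho(\Phi_v)\ge4,\qquad\|\Phi_v\|\le\kappa^{-2}\rho(\Phi_v).$$

The connectors and the amplifier have lengths, and hence entries, at most $H_1/\gamma$ for some fixed $H_1\ge1$. This proves (a) and (b) with $H=2(N_0+2)H_1$. Lastly, $\|\Phi_{v0}-\Phi_v\|\le\gamma\|F\|\kappa^{-2}\rho(\Phi_v)$, so Lemma 2 gives (c) for small $\gamma$. None of the restrictions on $\gamma$ depends on the list. ∎

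The converse to Theorem 1 is obtained by fitting such a word under the tail of $p$.

**Theorem 2.** *Under Assumption 2, there exists $C\ge H$, depending only on $(A,B)$, such that the following holds for all $\gamma\le\gamma_1$ and every distribution $p$. If $\tau_\gamma(p)>C$, then there exist a $p$-admissible Markov-modulated delay and a real $x(0)$ for which, with $d=0$,*
$$\mathbb P\Big(\limsup_{k\to\infty}\tfrac1k\log|x(k)|>0\Big)>0.$$
*In particular, the loop is not $p$-stable.*

**Proof.** First, any word $v$ from Lemma 3 defines a destabilizing process. Consider the chain on $\{0,\dots,|v|\}$ that advances by one at each step, except that it moves from $|v|-1$ to $0$ or $|v|$ with equal probability, and from $|v|$ to $0$. State $k<|v|$ emits entry $k$ of $v$, and state $|v|$ emits zero. The chain is irreducible and aperiodic, and in stationarity
$$\mathbb P(w_k>t)\le\frac{\#\{\text{entries of }v\text{ exceeding }t\}}{|v|}\qquad(t\ge0). \tag{7}$$
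With positive probability the chain starts at $0$. In that case, Lemma 3(c) shows that the solution from $\operatorname{Re}\xi$ or from $\operatorname{Im}\xi$ has a positive upper growth rate. One of these two states is the required $x(0)$.

It remains to choose the list. Set
$$K_0:=2+\log(2/\sigma),\quad C:=4eHK_0+20,\quad \mu:=\mathbb P(\gamma\omega>C),\quad\theta:=\frac{\gamma\mu}{4HK_0}.$$
The hypothesis gives $J_\gamma(p,C)\ge C$, so $\mu>0$ and $0<\theta\le\gamma$. For $j$ in $\mathcal S:=\{j:\gamma j>C,\ \theta j\ge1\}$, let
$$s_j:=\Big\lceil\frac{\sigma}{2\gamma}e^{-\theta j}\Big\rceil.$$
Then $s_j\le\sigma/\gamma\le j/2$, and
$$\frac H\gamma\Big(1+\log\frac1{\gamma s_j}\Big)\le\frac{HK_0\theta j}{\gamma}=\frac{\mu j}4,\qquad \min(1,\gamma e^{\theta j})\le\frac2{s_j}. \tag{8}$$

The quantity $\log(1+\gamma e^y)$ is at most $e\gamma$ for $y<1$, and at most $2y\min(1,\gamma e^y)$ for $y\ge1$. Therefore
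$$C\theta\le\mathbb E\big[\mathbf 1\{\gamma\omega>C\}\log(1+\gamma e^{\theta\omega})\big]\le e\gamma\mu+4\theta\sum_{j\in\mathcal S}\frac{jp_j}{s_j}.$$
Since $e\gamma\mu=4eHK_0\theta$, the last sum is at least 5. For a sufficiently large integer $N$, Fatou's lemma shows that $n_j:=\lfloor Np_j/s_j\rfloor$ satisfies $\sum_{j\in\mathcal S}jn_j\ge4N$. Only finitely many $n_j$ are nonzero.

Apply Lemma 3 to the list containing $n_j$ copies of $(j,s_j)$ for each $j\in\mathcal S$. Then
$$|v|\ge\tfrac12\sum_{j\in\mathcal S}jn_j\ge2N.$$
The nonzero retrieval entries associated with $j$ occupy a fraction at most $n_js_j/(2N)\le p_j/2$ of $v$. By Equation 8, the auxiliary entries occupy a fraction at most $\mu/2$.

If $\gamma t\le C$, Equation 7 now gives $\mathbb P(w_k>t)\le\mu\le\mathbb P(\omega>t)$. If $\gamma t>C$, only retrieval entries with $j>t$ can exceed $t$, so $\mathbb P(w_k>t)\le\sum_{j>t}p_j/2$. The process is therefore $p$-admissible. ∎

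Together, Theorems 1 and 2 show that, under Assumption 2 and for $\gamma\le\gamma_1$,
$$\tau_\gamma(p)<\delta\ \Longrightarrow\ p\text{-stable}\ \Longrightarrow\ \tau_\gamma(p)\le C.$$
The constants are independent of both $\gamma$ and $p$, and no regularity of $p$ is needed. For heavy tails, this has the following consequence.

**Corollary 1.** *Let Assumption 2 hold. If $\gamma\le\gamma_1$ and $\mathbb E\,\omega=\infty$, the loop is not $p$-stable. The same holds for all sufficiently small $\gamma$ if $\omega=\lfloor\zeta/\gamma\rfloor$, where $\zeta\ge0$ is a fixed random variable with $\mathbb E\,e^{r\zeta}=\infty$ for every $r>0$.*

**Proof.** In the first case, $J_\gamma(p,\varepsilon)=\infty$ for all $\varepsilon$. In the second, let $\varepsilon:=2C$, $\mu_0:=\mathbb P(\zeta>\varepsilon+1)>0$, and $r_0:=\mu_0/(2\varepsilon)$. For $\theta\le\gamma r_0$, the quantity minimized in Equation 3 is at least $\mu_0\log(1+\gamma)/\theta\ge\varepsilon$. For $\gamma r_0\le\theta\le\gamma$, it is at least
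$$\gamma^{-1}\,\mathbb E\big[\mathbf 1\{\zeta>\varepsilon+1\}\log(1+\gamma e^{r_0(\zeta-1)})\big],$$
which tends to infinity as $\gamma\to0$ by Fatou's lemma. Hence $\tau_\gamma(p)\ge2C$ for small $\gamma$. ∎

For example, a lognormal or Pareto tail bound, however small its weight, fails to certify stability once the sampling is fast enough.

### 3.2 Moment Criteria

Often only a moment of the delay is known. For $q>0$, define the *moment margin*, in time units, as
$$\mathcal M_q(\gamma):=\inf\gamma\,\big(\mathbb E\,w_0^q\big)^{1/q},$$
where the infimum is over stationary ergodic delay processes under which the loop is not almost surely stable.

**Theorem 3.** *Let Assumption 2 hold.*

*(a) For each $q>1$, there exist $c_q,C_q>0$, depending only on $(A,B,q)$, such that for all sufficiently small $\gamma$,*
$$c_q\big(\gamma\log^{q-1}(1/\gamma)\big)^{1/q^2}\le\mathcal M_q(\gamma)\le C_q\big(\gamma\log^{q-1}(1/\gamma)\big)^{1/q^2}.$$

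*(b) For $\gamma\le\gamma_1$,*
$$\Big(1+\frac{b\gamma}{a\delta}\Big)^{-1}\le\frac{\mathcal M_1(\gamma)}\gamma\le1.$$

*(c) For $\gamma\le\gamma_1$ and $q<1$, $\mathcal M_q(\gamma)=0$.*

*For small $\gamma$, the lower bounds require only Assumption 1.*

**Proof.** (a) Let $\ell:=\log(1/\gamma)$ and $r:=(\gamma\ell^{q-1})^{1/q}$, with $\gamma$ small enough that $\ell\ge2$ and $r\le1$. The claim is that $\mathcal M_q(\gamma)^q$ has order $r$.

For the lower bound, let $\varepsilon:=\delta/2$ and $K:=\max(e\varepsilon^{-q},2^q)$. Then
$$\log(1+\gamma e^{rt})\le K\gamma t^q\qquad(t\ge\varepsilon). \tag{9}$$
Indeed, on $[\varepsilon,\ell/(2r)]$ the function $e^{rt}t^{-q}$ is log-convex, with endpoint values at most $e\varepsilon^{-q}$ and $2^q\gamma^{1/2}/\ell$. For $t\ge\ell/(2r)$, the left side of Equation 9 is at most
$$2rt\le2r(2r/\ell)^{q-1}t^q=2^q\gamma t^q.$$
Choosing $\theta=\gamma r$ in Equation 3 gives $J_\gamma(p,\varepsilon)\le K\,\mathbb E[(\gamma\omega)^q]/r$. Thus $\mathbb E[(\gamma\omega)^q]<\varepsilon r/K$ implies $\tau_\gamma(p)\le\varepsilon<\delta$. Theorem 1 then applies, with $p$ the marginal law of the process.

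For the upper bound, let $\varepsilon:=2C$. Let $p$ put mass $2\varepsilon r$ at $\lfloor\varepsilon/\gamma\rfloor+1$, mass $2\varepsilon/T$ at $T:=\lceil2\ell/(\gamma r)\rceil$, and the remainder at zero. For small $\gamma$, this is a distribution and $\gamma T>\varepsilon$. If $\theta\le\gamma r$, the first atom contributes at least $2\varepsilon r\log(1+\gamma)\ge\varepsilon\theta$ to the expectation in Equation 3. If $\theta\ge\gamma r$, the second contributes at least $(2\varepsilon/T)(\theta T-\ell)\ge\varepsilon\theta$. Hence $\tau_\gamma(p)\ge2C$. Theorem 2 provides a destabilizing process with
$$\mathbb E[(\gamma w_0)^q]\le\mathbb E[(\gamma\omega)^q]\le2\varepsilon r(\varepsilon+1)^q+2\varepsilon\gamma(3\ell/r)^{q-1}=2\varepsilon\big((\varepsilon+1)^q+3^{q-1}\big)r.$$

(b) and (c). With $\theta=a\gamma$,
$$\psi(w)\le\theta w+b\gamma\,\mathbf 1\{\gamma w>\delta\}\le\theta\Big(1+\frac{b\gamma}{a\delta}\Big)w,$$
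so Equation 5 gives the lower bound in (b). For the upper bounds, apply Lemma 3 to the single pair $(j,1)$ and use the chain from the proof of Theorem 2. The resulting destabilizing process has $\mathbb E\,w_0^q\le(j^q+K')/j$, where $K'$ does not depend on $j$. As $j\to\infty$, this bound tends to 1 for $q=1$ and to 0 for $q<1$. ∎

For $q=2$, part (a) can be read as a design rule. A root-mean-square delay of $N$ samples permits a gain of order $N^{-4/3}(\log N)^{1/3}$ for large $N$. The familiar order $N^{-1}$ is unsafe without further information.

### 3.3 Comparison with Independent and Deterministic Results

Reference [10] measures stability in expectation. The next theorem shows that, for this notion, the distribution offers no more than a constant-factor improvement on the deterministic delay bound once independence is removed.

**Theorem 4.** *Let Assumption 2 hold, $\gamma\le\gamma_1$, $\nu>0$, and $d=0$. If $\mathbb P(\gamma\omega>\delta)=0$, then $|x(k)|\le2\Lambda e^{-a\gamma k}|x(0)|$ almost surely under every $p$-admissible process. If $\mathbb P(\gamma\omega>C)>0$, then $\sup_k\mathbb E|x(k)|^\nu=\infty$ for some $p$-admissible Markov-modulated delay and some $x(0)$.*

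**Proof.** The first claim is Equation 4 with $G=0$. For the second, take the word $v$ given by Lemma 3 for the pair $(1,1)$. Its entries are at most $C/\gamma$. Let a chain run through $v$, then restart $v$ with probability $\varrho\in(2^{-\nu},1)$ and otherwise enter an idle state. The idle state emits zero and is left, to restart $v$, with probability $\varrho'\in(0,1)$ at each step.

For small $\varrho'$, the stationary probability of not being idle is below $\mathbb P(\gamma\omega>C)$, so the process is $p$-admissible. It begins with $i$ copies of $v$ with probability at least $c_1\varrho^i$, for some $c_1>0$. By Lemma 3(c), the solution from $\xi$ satisfies $\mathbb E|x(i|v|)|^\nu\ge c_1c_0^\nu(2^\nu\varrho)^i\to\infty$. The claim therefore holds for $\operatorname{Re}\xi$ or $\operatorname{Im}\xi$. ∎

Since one disturbance pulse can create any initial state, the case $\nu=2$ also rules out a finite mean-square gain from $d$ to $x$.

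In contrast, the loss of almost sure margin in Theorem 3 requires both reordering and long memory. Call a delay process *order-preserving* if $w_{k+1}\le w_k+1$, as when the receiver always uses the newest sample it has received. Call it *$m$-dependent* if $(w_i)_{i<k-m}$ is independent of $(w_i)_{i\ge k}$ for each $k$, so that $m=0$ means independence. The next theorem is in the spirit of References [8,14,15] and provides the comparison on the same class of loops.

**Theorem 5.** *Let Assumption 1 hold, $\gamma\le\gamma_0$, and let the delay process be stationary and ergodic with $\mu:=\mathbb P(\gamma w_0>\delta)$. The loop is almost surely stable if either*

*(a) the process is order-preserving and $\mu<a/(2b)$, or*

*(b) the process is $m$-dependent and $\mu<(a/b)e^{-b\gamma m}$.*

**Proof.** (a) Let $N(j,k)$ count the indices $i\in[j,k)$ with $\chi_i=0$, and set $W(k):=\max_{0\le j\le k}e^{-a\gamma N(j,k)}U(j)$. If $\chi_k=0$, Equation 4 gives $W(k+1)\le e^{-a\gamma}W(k)$.

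Suppose $\chi_k=1$, and let $j:=k-w_k$. If $j\ge0$, order preservation gives $w_i\ge i-j$ for $j\le i<k$. Hence $N(j,k)\le\delta/\gamma+1$ and $U(j)\le eW(k)$. The last bound is trivial if $j<0$. Therefore $W(k+1)\le(1+b\gamma)W(k)$. By Birkhoff's theorem, the growth rate of $W$ is at most $-a\gamma(1-\mu)+b\gamma\mu<0$.

(b) Let $\bar U(k):=\max_{k-m\le i\le k}U(i)$ and $z:=\beta\gamma m$. Let $u$, $\bar u$, and $g$ be the sums of $\mathbb EU(k)$, $\mathbb E\bar U(k)$, and $\mathbb EG(k)$ over $0\le k\le T$. These sums are finite, and $O(1)$ denotes terms bounded uniformly in $T$. Equation 4 gives
$$u\le O(1)+(\beta/a)g,\qquad\bar u\le O(1)+u+zg. \tag{10}$$

Fix $k\ge m$. For $k-m\le l\le k$, put
$$Q_l:=\max_{k-2m\le i\le l}U(i),\qquad Y_l:=U(l-w_l)\,\mathbf 1\{l-w_l<k-2m\}.$$
Then $Q_{k-m}=\bar U(k-m)$, $Q_{l+1}\le(1+2\beta\gamma)Q_l+\beta\gamma Y_l$ for $l<k$, and $G(k)\le\chi_k(2Q_k+Y_k)$. Consequently,
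$$G(k)\le\chi_k\Big[2e^{2z}\Big(\bar U(k-m)+\beta\gamma\sum_{l=k-m}^{k-1}Y_l\Big)+Y_k\Big].$$
Since $U(i)$ depends only on delays before time $i$, $m$-dependence gives $\mathbb E[\chi_k\bar U(k-m)]=\mu\,\mathbb E\bar U(k-m)$ and
$$\mathbb E[\chi_kY_l]\le\sum_j\mathbb P(\chi_k=1,\,w_l=j)\,\mathbb EU(l-j).$$
By stationarity, these probabilities depend only on $k-l$ and $j$, and they sum over $j$ to $\mu$. Summing over $k$ and using Equation 10,
$$g\le O(1)+\mu\big[2e^{2z}(\bar u+zu)+u\big]\le O(1)+3\mu(\beta/a)e^{4z}g.$$
The last coefficient is less than one. Thus $g$ and $u$ are bounded in $T$, so $\sum_k\mathbb E|x(k)|<\infty$ and $x(k)\to0$ almost surely. ∎

By Markov's inequality, every moment margin restricted to order-preserving delays, or to $m$-dependent delays with $\gamma m$ bounded, is bounded below by a positive constant in time units.

## 4 Numerical Example

This section illustrates Theorem 3 on the loop in Equation 2. All values are evaluated from closed-form expressions.

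With i.i.d. delays, this loop is almost surely stable whenever $\gamma\,\mathbb E\,\omega<1$. To see this, write
$$x(k+1)=(1-\gamma)x(k)+\gamma\big(x(k)-x(k-w_k)\big),$$
and let $u$ be a partial sum of $\mathbb E|x(k)|$. By independence, the expected absolute increments up to that time sum to at most $|x(0)|+\gamma u$. Hence $\gamma u\le|x(0)|+\gamma\,\mathbb E\,\omega\,(|x(0)|+\gamma u)$, which bounds $u$ uniformly.

For comparison, consider the periodic delay made of $N$ holds of length $4/\gamma$, then $T$ zeros, and then one delay equal to $T$. Each period multiplies $|x|$ by $3^N|\gamma-(1-\gamma)^T|$. Table 1 lists four cases.

| $\gamma$ | $N$ | $T$ | Growth per period | Mean delay | RMS delay | RMS $/\,(\gamma\log(1/\gamma))^{1/4}$ |
|---|---|---|---|---|---|---|
| $10^{-2}$ | 5 | $10^4$ | 2.43 | 0.34 | 1.31 | 2.83 |
| $10^{-3}$ | 7 | $4\times10^5$ | 2.19 | 0.13 | 0.85 | 2.95 |
| $10^{-4}$ | 9 | $1.4\times10^7$ | 1.97 | 0.050 | 0.52 | 2.98 |
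| $10^{-6}$ | 13 | $1.7\times10^{10}$ | 1.59 | 0.0061 | 0.18 | 2.99 |

*Table 1. Destabilizing periodic delays for Equation 2. Mean and root-mean-square (RMS) delays are in time units.*

Every row diverges. Every row also has mean delay below one, so the same histogram is stable under independent sampling. The last column follows the fourth-root law, whose order cannot be improved according to Theorem 3.

## 5 Conclusion

The information carried by a delay distribution was separated from the assumption of independence. For loops with a small step, Theorem 1 showed that a small effective delay certifies almost sure stability under Assumption 1. Theorem 2 showed that this condition is necessary, up to a constant, for every linear loop satisfying Assumption 2. Theorem 3 then gave the order of each moment margin and the exact limit of the mean-delay margin. Theorems 4 and 5 showed that the benefit of a distribution for stability in expectation rests on assumptions about dependence, while ordering or short memory restores the almost sure margins.

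The thresholds $\delta$ and $C$ do not coincide, and the destabilizing process in Theorem 2 has a tail bounded by that of $p$ rather than a marginal exactly equal to $p$. The exact threshold of a given loop, and the converse for an exactly prescribed marginal, are not determined here.
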